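\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\rk}{\mathrm{rk}}

\title{\Large Sharper and more general guarantees for two Euclidean $k$-Center variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angelidakis, Sergeev and Westermark (2021) gave a $2.5$-approximation for Matroid Center on the real line and a $(1+\sqrt3)$-approximation for Robust Euclidean $k$-Supplier. We extend the second result to a more general problem, and we lower both factors on restricted classes of inputs for which the known hardness bounds already hold. We do not lower either factor on all inputs.

On the line, we give a $2$-approximation for partition matroids with parts of size at most two. This is optimal unless $\matht{P}=\mathtt{NP}$. We also show that the usual reduction to matroid intersection cannot beat $2.5$ in general, even if it may use an arbitrary auxiliary matroid chosen with the help of a fractional solution.

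For Robust Euclidean Supplier, we obtain the factor $1+\sqrt3$ by a randomized algorithm under any fixed number of linear constraints with polynomially bounded coefficients, and also when every served client needs two open facilities. For multiple knapsack constraints, and for two facilities per client, the best previous factor was $3$. Our factor drops to $2.68$ when no client has more than two facility locations within the optimal radius. For a cardinality constraint and one facility per client, our algorithms are deterministic and do not use the ellipsoid method.
\end{abstract}

\section{Introduction}

In a center problem, one opens a restricted set of points so that the clients are all close to an open point. For a set $Y$ in a metric space, write $B_Y(u,r)=\{v\in Y:d(u,v)\le r\}$. Distinct points may share a location. We consider two Euclidean problems of this kind, and begin with the one-dimensional one.

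\begin{definition}[Matroid Center on the real line]
The input is a finite multiset $X$ of reals and a matroid $\mathcal M$ on $X$. The radius of a set $S\subseteq X$ is $\max_{x\in X}\min_{s\in S}|x-s|$. The task is to find an independent set of minimum radius.
\end{definition}

Chen, Li, Liang and Wang~\cite{CLLW} gave a $3$-approximation for Matroid Center in any metric. They also proved that every factor below $2$ is $\mathtt{NP}$-hard on the line. Angelidakis, Sergeev and Westermark~\cite{ASW} reached $2.5$ on the line, and observed that their lemma on well-separated points cannot give more.

In the second problem, clients and facilities are separate and some clients may be left out.

\begin{definition}[Constrained Robust Euclidean Supplier]
The input consists of finite multisets $X,F\subset\mathbb R^d$ of clients and facilities, an integer $p\ge1$, a tolerance $\ell\in\{1,2\}$, a matrix $A\in\mathbb Z^{m\times F}$ written in unary, and a vector $b\in\mathbb Z^m$. A set $S\subseteq F$ is a solution of radius $r$ if its indicator vector satisfies $A\chi^S\le b$ and at least $p$ clients $u$ have $|B_S(u,r)|\ge\ell$. The task is to find a solution of minimum radius, assuming that one exists.
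\end{definition}

The dimension is part of the input. Robust Euclidean $k$-Supplier is the case in which $\ell=1$ and the only constraint is $|S|\le k$. Other choices of $A$ express several budgets, or upper and lower quotas on groups of facilities.

In general metrics, the factor $3$ is known for Robust $k$-Supplier~\cite{CKMN}, for a fixed number of polynomially bounded knapsack constraints~\cite{CN}, and for a cardinality constraint with a uniform tolerance~\cite{CCS}. It is optimal already without outliers~\cite{HS}. In Euclidean space, Feder and Greene~\cite{FG} proved hardness below $\sqrt7\approx2.646$. Nagarajan, Schieber and Shachnai~\cite{NSS} obtained $1+\sqrt3\approx2.732$ for $k$-Supplier without outliers. Angelidakis et al.~\cite{ASW} and, independently, Lee, Nagarajan and Wang~\cite{LNW} extended that factor to outliers, both through the ellipsoid method. Lee et al.\ also showed that a matroid constraint on the facilities brings the hardness back up to $3$.

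\paragraph{Our results.} On the line, we determine the best factor for one class of matroids.

\begin{theorem}\label{thm:pairs}
Matroid Center on the real line has a $2$-approximation algorithm for partition matroids whose parts have at most two elements. Unless $\mathtt P=\mathtt{NP}$, no smaller factor is possible for these matroids.
\end{theorem}

The next theorem identifies an obstacle for other matroids. Say that $y\in[0,1]^X$ \emph{certifies} a matroid $\mathcal N$ on $X$ if $y$ dominates a convex combination of bases of $\mathcal N$. If $y$ also lies in the polytope of $\mathcal M$, then matroid intersection finds a basis of $\mathcal N$ that is independent in $\mathcal M$. The algorithms of~\cite{CLLW,ASW} have this form: they construct an $\mathcal N$ that is certified by every fractional cover of radius $r$, and all of whose bases have small radius.

\begin{theorem}\label{thm:barrier}
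There are a set $X$ of $13$ integers and a vector $y$, the average of four subsets of radius $2$, such that every matroid certified by $y$ has a basis of radius at least $5$.
\end{theorem}

For the supplier problem, our first result contains the theorem of~\cite{ASW,LNW} as a special case.

\begin{theorem}\label{thm:general}
For every fixed $m$, Constrained Robust Euclidean Supplier has a randomized polynomial-time $(1+\sqrt3)$-approximation algorithm. For Robust Euclidean $k$-Supplier, the algorithm is deterministic and consists of greedy clusterings and weighted matching computations.
\end{theorem}

\begin{theorem}\label{thm:two}
Suppose that, for every client, the facilities within the optimal radius occupy at most two locations. Then Theorem~\ref{thm:general} holds with $2.68$ in place of $1+\sqrt3$.
\end{theorem}

The hard instances of~\cite{FG} encode Vertex Cover, with a facility for each vertex and a client for each edge, so they satisfy this hypothesis. On this class, the gap between the upper and lower bounds shrinks from about $0.086$ to about $0.034$.

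\paragraph{Note.} These results fall short of a better factor for the two original problems on arbitrary inputs. Theorems~\ref{thm:pairs} and~\ref{thm:two} need their hypotheses, and Theorem~\ref{thm:general} widens the problem while keeping the factor. Theorem~\ref{thm:barrier} limits a method and is not a hardness result.

\paragraph{Overview of techniques.} On the line, we keep the final matroid intersection step of Chen et al.~\cite{CLLW}, but apply it to pairs of nearby points in place of whole balls. The pairs come from a half-integral fractional cover, which unit propagation provides when the parts have size two. Theorem~\ref{thm:barrier} follows from a short uncrossing argument.

For the supplier problem, we use the greedy clustering by scores of Harris et al.~\cite{HPST} and Chakrabarty and Negahbani~\cite{CN}, with two changes. First, the scores come from the perceptron update and its standard analysis~\cite{Nov}. This produces one list of clusterings that works for all constraints and tolerances. Second, a representative absorbs every client that all of its nearby facilities can serve, whatever the distance between the two clients. This rule gives the factor $2.68$.

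The idea of arranging that a facility sees at most two representatives, and then using matchings, is due to Nagarajan et al.~\cite{NSS}. We handle the constraints with a Tutte-style degree gadget and exact matching~\cite{MVV}. Exact matching has been used for center problems before, in~\cite{BIPV} and, according to its acknowledgments, in a draft of~\cite{ASW}.

\paragraph{Organization of material.} Section~\ref{sec:threshold} recalls the threshold framework. Section~\ref{sec:line} proves Theorems~\ref{thm:pairs} and~\ref{thm:barrier}, and Section~\ref{sec:supplier} proves Theorems~\ref{thm:general} and~\ref{thm:two}.

\section{The Hochbaum--Shmoys threshold framework}\label{sec:threshold}

In both problems, the optimal radius $\OPT$ is one of the polynomially many distances between input points. Following Hochbaum and Shmoys~\cite{HS}, we design a procedure that takes a candidate $r$ and either returns a solution of radius at most $\rho r$ or fails. We run it on all candidates and keep the best output. This is a $\rho$-approximation provided that the procedure succeeds for $r=\OPT$. Success is not required for any other candidate, which is why the hypothesis of Theorem~\ref{thm:two} concerns only the optimal radius.

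\section{A $2$-approximation algorithm on the real line for parts of size two}\label{sec:line}

Let $\rk$ be the rank function of $\mathcal M$, and let
\[
P(\mathcal M)=\{y\in\mathbb R_{\ge0}^X: y(U)\le\rk(U)\text{ for all }U\subseteq X\}.
\]
The rounding step works for every matroid. We prove it in Section~\ref{sec:half}.

\begin{lemma}\label{lem:half}
Let $y\in P(\mathcal M)\cap\{0,\frac12,1\}^X$ satisfy $y(B_X(x,r))\ge1$ for every $x\in X$. Given $y$, an independent set of radius at most $2r$ can be computed in polynomial time.
\end{lemma}

For small parts, such a vector is easy to find.

\begin{theorem}\label{thm:line-r}
Let $\mathcal M$ be a partition matroid with parts of size at most two. Given $r\ge0$, in polynomial time we can find an independent set of radius at most $2r$, or certify that none has radius at most $r$.
\end{theorem}

\begin{proof}
We maintain a set $S_0$ of forced points and a set $U$ of undecided points. Initially $S_0$ is empty and $U$ is the union of the parts with positive capacity. As long as some ball $B_X(x,r)$ misses $S_0$ and contains at most one point of $U$, we do the following.
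\begin{itemize}
\item If the ball contains no point of $U$, we reject $r$.
\item Otherwise, we move its unique point $e\in U$ to $S_0$. If the part of $e$ has capacity one, we delete its other element, if any, from $U$.
\end{itemize}
By induction, every independent set $S$ of radius at most $r$ satisfies $S_0\subseteq S\subseteq S_0\cup U$. Hence a rejection is correct.

If we never reject, the loop ends after at most $|X|$ steps. Put $y=\chi^{S_0}+\frac12\chi^U$. Every ball contains a forced point or two undecided points, so it has $y$-value at least one. A part of capacity zero has value zero. A part of capacity one contains either one forced point and no undecided point, or no forced point and at most two undecided points. Larger capacities impose no restriction. Thus $y\in P(\mathcal M)$, and Lemma~\ref{lem:half} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
The algorithm follows from Theorem~\ref{thm:line-r} and Section~\ref{sec:threshold}. The hardness for partition matroids is due to Chen et al.~\cite{CLLW}. We give a reduction to make explicit that parts of size two suffice.

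Satisfiability is $\mathtt{NP}$-hard when every variable occurs at most three times~\cite{Tov}. After eliminating pure literals and negating variables, we may assume that each variable has one negative occurrence and one or two positive occurrences.

For each variable, create three points at consecutive integers. For each clause, create one point per literal, all at the same location. Place these groups at distance at least $2$ from each other. Pair the negative occurrence of a variable with its middle point, and its positive occurrences with distinct outer points. Each pair, and each unpaired point, is a part of capacity one.

Given a satisfying assignment, open the middle point of each true variable, both outer points of each false variable, and one true literal of each clause. This set is independent and has radius at most $1$.

Conversely, an independent set of radius less than $2$ contains a point of each clause. For each variable, it contains the middle point or both outer points. Call a variable true when its middle point is open. An open negative occurrence forces the middle point to be closed. An open positive occurrence forces an outer point to be closed, and so forces the middle point to be open. Every clause therefore has a true literal.
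\end{proof}

\subsection{The proof of Lemma~\ref{lem:half}}\label{sec:half}

Place $2y(e)$ tokens on each $e\in X$, and sort the tokens by position. Each ball $B_X(x,r)$ carries at least two tokens, and its tokens are consecutive in this order. Scan from left to right. If the first unprocessed token has a successor within distance $r$, pair the two. Otherwise, discard the first token.

Two consecutive tokens $t,t'$ cannot both be discarded. If they were, $t'$ would be farther than $r$ from its predecessor $t$, and also from its successor if it has one. The ball around the point carrying $t'$ would then carry only one token. It follows that every ball $B_X(x,r)$ carries a paired token. Both tokens of that pair are within distance $2r$ of $x$.

Let $A_j\subseteq X$ be the set of points carrying the $j$th pair. It remains to find an independent set that meets every $A_j$. Distinct pairs use distinct tokens, so every index set $J$ satisfies
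\[
\rk\Big(\bigcup_{j\in J}A_j\Big)\ \ge\ y\Big(\bigcup_{j\in J}A_j\Big)\ \ge\ |J|.
\]
By Rado's theorem, these inequalities imply that the sets $A_j$ have distinct representatives forming an independent set. Matroid intersection finds them in polynomial time (see~\cite{Sch}). \qed

\subsection{The proof of Theorem~\ref{thm:barrier}}

Let $X=\{0,2,4,\dots,20\}\cup\{9,11\}$. Each of the sets
\[
\{0,4,9,14,20\},\qquad\{0,4,10,16,20\},\qquad\{0,6,11,16,20\},\qquad\{2,8,12,18\}
\]
has radius $2$. Let $y$ be the average of their indicator vectors. Below, $[a,b]$ stands for $X\cap[a,b]$. Counting gives
\begin{equation}\label{eq:masses}
y([2,4])=y([8,10])=y([10,12])=y([16,18])=\tfrac34,\qquad y([6,14])=\tfrac74,\qquad y(X)=\tfrac{19}4.
\end{equation}
Let $\mathcal N$ be certified by $y$, and define
\[
q(U)=\min\{|B\cap U|:B\text{ a basis of }\mathcal N\}=\rk_{\mathcal N}(X)-\rk_{\mathcal N}(X\setminus U).
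\]
The function $q$ is integer-valued and supermodular. Since $y$ certifies $\mathcal N$, we have $q(U)\le\lfloor y(U)\rfloor$.

Suppose that every basis has radius less than $5$. All distances are integers, so $q([x-4,x+4])\ge1$ for every $x\in X$. Taking $x=9$ and $x=11$, and using~\eqref{eq:masses}, we get
\[
q([8,12])\ \ge\ q([6,12])+q([8,14])-q([6,14])\ \ge\ 1.
\]
Together with the choices $x=0,6,14,20$, this shows that $q\ge1$ on each of
\[
[0,4],\quad[2,10],\quad[8,12],\quad[10,18],\quad[16,20].
\]
The last four of these sets meet the union of their predecessors in $[2,4]$, $[8,10]$, $[10,12]$ and $[16,18]$, respectively. By~\eqref{eq:masses}, $q$ vanishes on these intersections. Four applications of supermodularity give $q(X)\ge5$, which contradicts $y(X)<5$. \qed

\section{Approximation algorithms for Constrained Robust Euclidean Supplier}\label{sec:supplier}

Throughout this section $m$ is fixed and $n=|X|$. Call a pair $(\rho,r)$ \emph{admissible} in either of two cases:
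\begin{enumerate}
\item $\rho=1+\sqrt3$;
\item $\rho=2.68$, and $B_F(u,r)$ occupies at most two locations for every $u\in X$.
\end{enumerate}

\begin{theorem}\label{thm:supplier-r}
There is a randomized polynomial-time procedure that, given $\rho\in\{1+\sqrt3,\,2.68\}$ and $r\ge0$, either returns a solution of radius $\rho r$ or fails. If $(\rho,r)$ is admissible and a solution of radius $r$ exists, it fails with probability at most $2^{-n}$. For Robust Euclidean $k$-Supplier, it is deterministic.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:two}]
The pair $(1+\sqrt3,\OPT)$ is always admissible, and $(2.68,\OPT)$ is admissible under the hypothesis of Theorem~\ref{thm:two}. Apply Theorem~\ref{thm:supplier-r} within the framework of Section~\ref{sec:threshold}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:supplier-r}}

For clients $c$ and $u$, write
\[
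c\to u\quad\text{if}\quad B_F(c,r)\subseteq B_F(u,\rho r).
\]
This relation need not be symmetric. By the triangle inequality, it holds whenever $\|c-u\|\le(\rho-1)r$.

A \emph{clustering} consists of a sequence $C=(c_1,\dots,c_s)$ of representatives and a partition of $X$ into sets $X_c\ni c$, for $c\in C$. We require that $c\to u$ for every $u\in X_c$, and that $c_i\not\to c_j$ whenever $i<j$. In particular, distinct representatives are more than $(\rho-1)r$ apart.

We do not know which clients an optimal solution serves. The first lemma produces a short list of clusterings that accounts for every possibility.

\begin{lemma}\label{lem:list}
In deterministic polynomial time, we can compute $n^3+1$ clusterings such that, for every $Q\subseteq X$, at least one of them satisfies $\sum_{c\in C\cap Q}|X_c|\ge|Q|$.
\end{lemma}

\begin{proof}
Associate with a clustering the vector $z\in\mathbb Z^X$ that equals $|X_c|-1$ at each representative $c$, and $-1$ elsewhere. The desired inequality is $z(Q)\ge0$. If $h\le n-1$ clients are not representatives, then the nonnegative entries of $z$ sum to $h$. Hence $\|z\|^2\le h^2+h\le n^2$.

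Start with $a_0=0\in\mathbb Z^X$. To construct the $t$th clustering, repeatedly choose a remaining client $c$ with the smallest score $a_{t-1}(c)$, let $X_c$ consist of the remaining clients $u$ with $c\to u$, and remove $X_c$. Let $z_t$ be the vector of this clustering, and put $a_t=a_{t-1}+z_t$. The greedy choice ensures that
\[
\langle a_{t-1},z_t\rangle=\sum_{c\in C}\sum_{u\in X_c}\big(a_{t-1}(c)-a_{t-1}(u)\big)\le0.
\]
Thus $\|a_t\|^2\le\|a_{t-1}\|^2+n^2$. For $T=n^3+1$ and any $Q$, the Cauchy--Schwarz inequality gives
\[
\sum_{t=1}^Tz_t(Q)=a_T(Q)\ge-\sqrt n\,\|a_T\|\ge-\sqrt{n^3T}>-T.
\]
The numbers $z_t(Q)$ are integers, so one of them is nonnegative.
\end{proof}

The second lemma is the only place where the Euclidean norm matters. Its first case is due to Nagarajan et al.~\cite{NSS}.

\begin{lemma}\label{lem:geometry}
If $(\rho,r)$ is admissible, then in every clustering each facility is within distance $r$ of at most two representatives.
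\end{lemma}

\begin{proof}
Representatives have distinct locations, which settles the case $r=0$. Otherwise, scale so that $r=1$. Suppose that a facility at the origin is within distance $1$ of three representatives $u,v,w$, listed in the order of the clustering.

If $\rho=1+\sqrt3$, all three squared distances exceed $3$. This contradicts
\[
\|u-v\|^2+\|u-w\|^2+\|v-w\|^2=3\big(\|u\|^2+\|v\|^2+\|w\|^2\big)-\|u+v+w\|^2\le9.
\]

Now let $\rho=2.68$. Since $u\not\to v$ and $u\not\to w$, the set $B_F(u,1)$ contains a facility farther than $\rho$ from $v$, and a facility farther than $\rho$ from $w$. Neither is at the origin. The origin is one of the at most two locations of $B_F(u,1)$, so both facilities are at the same location $g$. We have $\|g\|\le\|g-u\|+\|u\|\le2$.

Put $\mu=(v+w)/2$. As $\|v-w\|>1.68$,
\[
\|\mu\|^2=\frac{\|v\|^2+\|w\|^2}2-\frac{\|v-w\|^2}4<1-0.84^2<0.543^2.
\]
We arrive at the contradiction
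\[
7.1824=\rho^2<\frac{\|g-v\|^2+\|g-w\|^2}2=\|g\|^2-2\langle g,\mu\rangle+\frac{\|v\|^2+\|w\|^2}2\le5+4\cdot0.543=7.172.\qedhere
\]
\end{proof}

Given a clustering, call a set $S\subseteq F$ \emph{good} if
\[
A\chi^S\le b\qquad\text{and}\qquad\sum_{c\in C:\ |B_S(c,r)|\ge\ell}|X_c|\ \ge\ p.
\]
The last ingredient is proved in Section~\ref{sec:matching}.

\begin{lemma}\label{lem:matching}
Suppose that every facility is within distance $r$ of at most two representatives. If a good set exists, one can be found in polynomial time with probability at least $1-2^{-n}$. For Robust Euclidean $k$-Supplier, one can be found deterministically.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:supplier-r}]
Compute the list of Lemma~\ref{lem:list}. Apply Lemma~\ref{lem:matching} to each clustering that satisfies its hypothesis. Return any good set found, and fail if there is none.

A good set $S$ is a solution of radius $\rho r$. Indeed, if $|B_S(c,r)|\ge\ell$ and $u\in X_c$, then $c\to u$ implies $|B_S(u,\rho r)|\ge\ell$. The clusters are disjoint, so at least $p$ clients are served.

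Now let $(\rho,r)$ be admissible, and let $S^*$ be a solution of radius $r$. The set
\[
Q=\{u\in X:|B_{S^*}(u,r)|\ge\ell\}
\]
has at least $p$ elements. By Lemma~\ref{lem:list}, $S^*$ is good for some clustering on the list. By Lemma~\ref{lem:geometry}, that clustering satisfies the hypothesis of Lemma~\ref{lem:matching}. A good set is therefore found with the stated probability.
\end{proof}

\subsection{Reducing the search for a good set to Exact Matching}\label{sec:matching}

We now prove Lemma~\ref{lem:matching}. First consider Robust Euclidean $k$-Supplier. Give each representative $c$ the weight $|X_c|$. Regard a facility near two representatives as an edge between them, and a facility near one as a loop. We need at most $k$ edges that cover vertices of maximum total weight. This is the Max $k$-Edge Cover problem, which is solved in deterministic polynomial time by weighted matching in~\cite[Section 4.2]{ASW}.

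For the general case, we use the following consequence of~\cite{MVV}. Given a graph with nonnegative integer edge weights in unary and a target value, a randomized polynomial-time algorithm finds a perfect matching of exactly that weight with probability at least $1/2$, if one exists. Repetition reduces the failure probability to $2^{-n}$.

\paragraph{The graph.} Create two nodes $c^1,c^2$ for each $c\in C$, and two nodes $f^1,f^2$ for each $f\in F$. Assign the at most two representatives within distance $r$ of $f$ to different nodes of $f$. A node assigned to $c$ is a \emph{port} of $c$. Add a clique $K$ on $2|C|+2|F|$ further nodes, and the following edges:
\begin{itemize}
\item $c^1c^2$ for each $c\in C$, and $f^1f^2$ for each $f\in F$;
\item an edge from each of $f^1,f^2$ to every node of $K$;
\item an edge from $c^1$ to every port of $c$;
\item an edge from $c^2$ to every port of $c$ if $\ell=2$, and to every node of $K$ if $\ell=1$.
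\end{itemize}
For a perfect matching $M$, put $S(M)=\{f:f^1f^2\notin M\}$ and $C(M)=\{c:c^1c^2\notin M\}$.

\begin{lemma}\label{lem:gadget}
Let $S\subseteq F$ and $C'\subseteq C$. There is a perfect matching $M$ with $S(M)=S$ and $C(M)=C'$ if and only if $|B_S(c,r)|\ge\ell$ for every $c\in C'$.
\end{lemma}

\begin{proof}
If $c\in C(M)$, then $\ell$ of its nodes are matched to ports of $c$. These ports belong to distinct facilities within distance $r$ of $c$, and all of these facilities lie in $S(M)$.

Conversely, take the edges $f^1f^2$ for $f\notin S$ and $c^1c^2$ for $c\notin C'$. For each $c\in C'$, match its first $\ell$ nodes to its ports at $\ell$ facilities of $B_S(c,r)$. Different representatives have different ports, so this is a matching. Every unmatched node outside $K$ is adjacent to all of $K$. The number of these nodes is even and at most $|K|$. Match them into $K$, and pair up the even number of nodes left in $K$.
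\end{proof}

\paragraph{The weights.} We first assign weights in $\mathbb Z^{m+1}$. The edge $f^1f^2$ gets $(A_f,0)$, where $A_f$ is the column of $f$. The edge $c^1c^2$ gets $(0,|X_c|)$, and all other edges get zero. A perfect matching $M$ then has weight
\[
\Big(A\chi^F-A\chi^{S(M)},\ \ n-\sum_{c\in C(M)}|X_c|\Big).
\]
By Lemma~\ref{lem:gadget}, a good set exists exactly when some perfect matching has a weight $(\alpha,\beta)$ with $\alpha\ge A\chi^F-b$ and $\beta\le n-p$. For any such matching, $S(M)$ is good.

\paragraph{The complete reduction.} Let $L=n+\sum_{i,f}|A_{if}|$. Every coordinate of the weight of a matching lies in $[-L,L]$. On integer vectors in this range, the linear map
\[
v\longmapsto\sum_{i=1}^{m+1}v_i(2L+1)^{i-1}
\]
is injective. Apply it to all edge weights, and add a common constant to make them nonnegative. The constant shifts the weights of all perfect matchings by the same known amount.

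Since $m$ is fixed and $A$ is written in unary, the resulting weights are polynomially bounded, as is the number of possible targets $(\alpha,\beta)$. We run the exact matching algorithm for each target that satisfies $\alpha\ge A\chi^F-b$ and $\beta\le n-p$, and return $S(M)$ for any matching $M$ found. This proves Lemma~\ref{lem:matching}. \qed

\end{document}
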